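# A Free Lunch from Unlabeled Data: Optimal Adaptation in Semi-Supervised Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner often holds small labeled samples from many tasks that share an optimal classifier, without knowing which tasks are relevant to its target. The no-free-lunch theorem of Hanneke and Kpotufe shows that such samples can be worthless. We show that unlabeled data overturn this conclusion. Suppose that $t$ sources are relevant, each supplies $n$ labels, the class has $2^d$ members, and the noise has Bernstein exponent $\beta\in(0,1)$. A learner that knows the marginals attains excess risk $O((nt/d)^{-\beta})$, however many irrelevant sources there are. We find the optimal rate in this setting up to constant factors.

More generally, we determine the optimal adaptive rate, up to logarithmic factors, for every VC class and every number of labeled and unlabeled points per source. One learner attains it without knowing any distributional parameter. When each of $N$ sources has a fixed number $u$ of points and $\beta\ge1/2$, the sources become useful once $N^{(1-\beta)^u/(2-\beta)+o(1)}$ of them are relevant. This exponent is the same whether one point per source is labeled or all of them are.

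## 1 Introduction

Labeled data often arrive in many small batches, collected by different hospitals, devices or annotators. Even if one classifier is best for all of them, the batches differ in value. Some probe the part of the decision boundary that matters for the target population, and others contribute mostly noise. The learner is rarely told which are which.

Hanneke and Kpotufe [HK22] showed that this ignorance can be fatal. A learner that is given a ranking of the sources benefits from their combined size. Without the ranking, a learner may do no better than to ignore them all. Hanneke and Xu [HX26] showed that large samples do not remove the gap between these two learners, and asked for the best rate attainable without a ranking.

Both lower bounds concern learners that see only labeled examples. In practice a source with few labels usually has many unlabeled points. Moreover, in both constructions for $\beta>0$ the useful and the useless sources have different marginals, so enough unlabeled points would tell them apart. This leaves a wide range of possibilities. Unlabeled data might replace the ranking, or a better construction might show that they are of no help.

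We prove that the truth lies strictly between these extremes, and we determine it for every amount of unlabeled data. Unlabeled points cannot reveal which sources are relevant. They can certify, for a given pair of classifiers, which sources are not too noisy to be consulted.

### 1.1 Background and related work

**Adaptation in multitask learning.** We use the model of [HK22], which measures relevance by the transfer exponents of [HK19]. With a ranking, $t$ fully relevant sources give the rate $(nt/d)^{-1/(2-\beta)}$, where $d$ is the VC dimension. For $\beta=1$, pooling all samples nearly achieves this rate. For $\beta<1$ and $n<2/\beta-1$, no unranked learner can improve on the target sample alone when $N$ is large [HK22].

For arbitrary $n$, [HX26] prove a lower bound of order $(n\sqrt N)^{-1/(2-\beta)}$, with $N$ super-exponential in $n$. They leave open the optimal adaptive rate and the number of tasks needed for adaptation to fail. Chakraborty and Maity [CM26] study the cost of adaptation in multi-source parameter estimation.

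**The value of unlabeled data.** For a single task under a Bernstein condition, the standard minimax lower bounds use a fixed marginal [MN06], so unlabeled data do not evade them. Whether such data help without strong assumptions linking the marginal to the labels is a long-standing question [BLP08, GBB+19]. With several tasks, unlabeled data have been used to select or weight sources [PL17, HK19]. We know of no earlier analysis of their effect on the no-free-lunch theorem.

**Hiding among noisy reports.** Anonymity among $W$ noisy reports reduces the influence of one report by a factor of $\sqrt W$. In differential privacy this is called amplification by shuffling [EFM+19, CSU+19]. Lemma 11 is a Hellinger form of the effect. Its proof bounds a mixture from below by one component, as in [BBGN19], and is a second-moment calculation of the kind used for sparse mixtures [DJ04].

### 1.2 Our contributions

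Write $x=t/d$ and $\alpha=(1-\beta)/\beta$. In this overview $t$ sources are fully relevant, the others may be irrelevant, and there are no target labels. The theorems allow general transfer exponents and a target sample.

**A free lunch.** With known marginals and a finite class (take $d=\ln|\mathcal H|$), the following excess risk is attainable for every $N$.

| Relevant sources | Excess risk, capped at 1 |
|---|---|
| $x\le1$ | $(nx)^{-1/(2-\beta)}$ |
| $1\le x\le n^\alpha$ | $(nx^\beta)^{-1/(2-\beta)}$ |
| $x\ge n^\alpha$ | $(nx)^{-\beta}$ |

These bounds have no logarithmic factors (Theorem 7), and they are tight in the worst case (Corollary 13). They tend to zero as $t$ grows, but more slowly than the ranked rate.

**An unlabeled point can be worth a labeled one.** With $u$ points per source, the sources become useful at $t=N^{\omega(u)/2+o(1)}$, for an explicit function $\omega$ that decays geometrically (Corollary 14). The exponent does not depend on how many of the points are labeled, provided that one is.

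**The whole trade-off.** Theorems 6 and 9 determine the optimal rate for all $n,u,t,N$ and $d$, up to logarithms. The endpoint $u=n$ is the supervised problem posed in [HX26].

For an example, fix $d$ and take $\beta=1/2$, $n=1$ and $N=t^4$. Without unlabeled data the minimax risk is constant. With $\sqrt t$ unlabeled points per source it is $\tilde\Theta(t^{-1/2})$, and further points do not improve the exponent. A ranking would give $t^{-2/3}$.

### 1.3 Organization of the paper

Section 2 defines the model and the rate. Section 3 gives the learners, and Section 4 proves the matching lower bounds. Section 5 discusses what remains open.

## 2 Technical Preliminaries and Background

**Notation:** Fix $\beta\in(0,1)$ and $C_0\ge2$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ depending only on $\beta$ and $C_0$. Put
$$\alpha=\frac{1-\beta}{\beta},\qquad \kappa=1+2\alpha=\frac{2-\beta}{\beta}.$$
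The class $\mathcal H$ consists of at least three $\pm1$-valued classifiers and has VC dimension $d$. We make the usual measurability assumptions. By Sauer's lemma, $\mathcal H$ has at most $(s+1)^d$ patterns on $s$ points.

**The model:** There is a target distribution $P_0$ and there are sources $P_1,\dots,P_N$. Let $\Delta_j(h)$ be the excess risk of $h$ under $P_j$ over the best classifier in $\mathcal H$, and let $p_j(g,h)=P_j(g(X)\ne h(X))$.

**Definition 1** (after [HK22]). An *instance* with exponents $1\le\rho_1\le\dots\le\rho_N\le\infty$ satisfies three conditions.

1. Some $h^*\in\mathcal H$ has $\Delta_j(h^*)=0$ for all $0\le j\le N$.
2. $p_j(h,h^*)\le C_0\Delta_j(h)^\beta$ for all $h\in\mathcal H$ and $0\le j\le N$.
3. For some permutation $\pi$ of $[N]$, $\Delta_0(h)\le C_0\Delta_{\pi(t)}(h)^{1/\rho_t}$ for all $h\in\mathcal H$ and all $t$ with $\rho_t<\infty$.

The learner is not told $\pi$. It receives $m\ge0$ labeled target examples. From each source it receives $u$ independent points, of which the first $n\ge1$ are labeled. The value $u=\infty$ means that the marginals are known.

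Suppose that $h$ has excess risk $\Delta$ on a task and disagrees with $h^*$ with probability $p>0$. Given a disagreement, $h^*$ is correct with probability $(1+\gamma)/2$, where $\gamma=\Delta/p\in[0,1]$. Condition 2 says that
$$\gamma\ge C_0^{-1/\beta}p^\alpha. \tag{1}$$

**The rate:** The answer involves the following function.

**Lemma 2.** There is a unique continuous $\omega:[0,\infty)\to\mathbb R$ that equals $1-a/\kappa$ on $[0,1+\alpha]$ and, for every integer $i\ge1$, is linear on $[i+\alpha,i+1+\alpha]$ and satisfies $\omega(i+\alpha)=\omega(i)/2$. It has these properties.

(a) It is positive and convex, with slopes in $[-1/\kappa,0)$. For integers $k\ge1$ we have $\omega(k)\le(1-1/\kappa)^k$. If $\beta\ge1/2$, then $\omega(k)=2(1-\beta)^k/(2-\beta)$.

(b) Let $y$ be convex, with $y(0)\le L$ and $y(i+\alpha)\le y(i)/2$ for $i=1,\dots,k$. Then $y(k)\le L\omega(k)$.

*Proof.* The condition for $i=1$ holds because $1-(1+\alpha)/\kappa=\alpha/\kappa=(1-1/\kappa)/2$. Let $s_i$ be the slope on $[i+\alpha,i+1+\alpha]$, with $s_i=-1/\kappa$ for $i\le0$. The remaining conditions say that $2s_i=\omega(i+1)-\omega(i)$ for $i\ge1$. With $b=\lceil\alpha\rceil$ and $f=\alpha-b+1\in(0,1]$, this reads
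$$2s_i=fs_{i-b}+(1-f)s_{i-b+1}.$$
If $b=1$, then $s_i=s_{i-1}f/(1+f)$. If $b\ge2$, then $s_1=s_0/2$ and the recursion is explicit. In both cases induction shows that the slopes are determined, negative and nondecreasing. Positivity follows from $\omega(i)/2=\omega(i+\alpha)<\omega(i)$.

Convexity at $k-1<k<k+\alpha$ gives $(1+\alpha)\omega(k)\le\alpha\omega(k-1)+\omega(k)/2$, that is, $\omega(k)\le(1-1/\kappa)\omega(k-1)$. If $\alpha\le1$ and $k\ge2$, linearity on $[k-1+\alpha,k+\alpha]$ gives $2\omega(k)=\alpha\omega(k-1)+(1-\alpha)\omega(k)$. Hence $\omega(k)=(1-\beta)\omega(k-1)$, which completes (a).

For (b), the function $z=y-L\omega$ is convex on each linear piece of $\omega$. Its maximum on $[0,k+\alpha]$ is therefore attained at $0$ or at some $i+\alpha$ with $1\le i\le k$. Since $z(0)\le0$ and $z(i+\alpha)\le z(i)/2$, the maximum is not positive. ∎

**Definition 3.** For real $t\in[1,N]$, let $x=t/d$ and $M=N/d$. Set
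$$R_{\rm rank}=(nx)^{-\frac1{2-\beta}},\qquad R_{\rm pool}=\frac Mx(nM)^{-\frac1{2-\beta}},$$
$$R_{\rm noisy}=(nx^\beta)^{-\frac1{2-\beta}},\qquad R_{\rm rare}=(nx)^{-\beta},$$
$$R_\infty(t)=\min\big\{1,\ \max\{R_{\rm rank},\ \min\{R_{\rm pool},R_{\rm noisy},R_{\rm rare}\}\}\big\}.$$
For finite $u$, let $v=u^{1/\beta}/(nx)$ and $Q=nM/u^\kappa$. If $v<1<Q$, set
$$R_u(t)=\frac1u\min\Big\{1,\ \min_{k\in[u]}\big(vQ^{\omega(k)/2}\big)^{1/k}\Big\}. \tag{2}$$
Otherwise set $R_u(t)=R_\infty(t)$. Finally, let
$$\mathcal R=\min\Big\{(d/m)^{\frac1{2-\beta}},\ \min_{t\in[N]}R_u(t)^{1/\rho_t}\Big\}.$$

We write $R^*(t)$ for $R_\infty(t)$ with the term $R_{\rm pool}$ omitted. This is the rate tabulated in Section 1.2. Note that $R_u(t)=R_\infty(t)$ as soon as $u\ge(nx)^\beta$.

When $Q>1$, let $r$ be the least positive integer with $\omega(r)\ln Q\le1$. Otherwise let $r=1$. Since $Q\le N$, Lemma 2(a) gives $r^2\lesssim\ln(eN)$.

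**Lemma 4.**

(a) $R_{\rm rare}=v^\beta/u$ and $R_{\rm pool}=vQ^{\omega(1)/2}/u$. Also, $R_{\rm noisy}$ lies between $R_{\rm rare}$ and $1/n$.

(b) If $x\le1$, then $R_u(t)=\min\{1,R_{\rm rank}\}$. If $x\ge1$, then $R_\infty(t)=\min\{R_{\rm pool},R_{\rm noisy},R_{\rm rare}\}$.

(c) $R_u(t)$ is nonincreasing and $tR_u(t)$ is nondecreasing. Moreover, $R_u(N)\le R_{\min}:=\min\{1,(nM)^{-1/(2-\beta)}\}$.

*Proof.* Part (a) follows by substitution and from $R_{\rm noisy}^{2-\beta}=R_{\rm rare}(1/n)^{1-\beta}$. If $x\le1$, then $v\ge1$ and $R_{\rm noisy}\le R_{\rm rank}$. If $x\ge1$, then $R_{\rm rank}$ is the smallest of the four terms and $R_{\rm rare}\le1$. This gives (b).

Every term in $R_u$ is proportional to $t^{-a}$ for some $a\in[0,1]$. When $Q>1$, both formulas for $R_u$ equal $1/u$ at $v=1$. This gives the monotonicity claims. The last claim holds because $R_{\rm pool}=R_{\rm rank}$ at $t=N$. ∎

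We also need a form of the relative deviation inequality of Vapnik and Chervonenkis [Vap98] for variables that are not identically distributed.

**Lemma 5.** Let $Z_1,\dots,Z_s$ be independent, and let $\mathcal F$ be a class of sequences $f=(f_1,\dots,f_s)$ of $\{0,1\}$-valued functions. Suppose that for all $z,z'$ the vector $(f_i(z_i),f_i(z_i'))_{i\le s}$ takes at most $\Pi$ values as $f$ varies. Let $V(f)=\sum_if_i(Z_i)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\big|\sqrt{V(f)}-\sqrt{\mathbb EV(f)}\big|\le\sqrt2+\sqrt{2\ln(4\Pi/\delta)}.$$

*Proof.* Let $V'$ be computed on an independent copy. For fixed $f$ we have $\operatorname{Var}V'\le\mathbb EV'$, so $\mathbb E(\sqrt{V'}-\sqrt{\mathbb EV'})^2\le1$. Thus $|\sqrt{V'}-\sqrt{\mathbb EV'}|\le\sqrt2$ with probability at least $1/2$. The probability that some $f$ deviates by more than $a+\sqrt2$ is therefore at most twice the probability that some $f$ has $|\sqrt V-\sqrt{V'}|>a$.

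The latter inequality implies $|V-V'|>a\sqrt{V+V'}$. Exchange each $Z_i$ with its copy independently at random. Hoeffding's inequality and a union bound show that the event has probability at most $2\Pi e^{-a^2/2}$. ∎

## 3 Adaptive Learning from Partly Labeled Sources

**Outline.** As in [HK22, HX26], we discard every classifier that loses significantly to another one on some group of sources. The difficulty is to choose the groups, since a union bound over all $2^N$ of them is too expensive.

By (1), a source on which $h$ often disagrees with $h^*$ cannot be very noisy about which of the two is better. Disagreement is visible without labels. We therefore group the sources by how often a pair of classifiers disagrees on them, and there are few such groups.

**Setup.** We may assume $u\le nN$. Indeed, $R_u=R_\infty$ for all $u\ge nN$, and a learner can discard points or draw them from known marginals. For $\delta\le1/2$, let
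$$\ell=\ln\big(2nN(m+1)/\delta\big),\qquad\Lambda=C_1d\ell,$$
where $C_1$ is a large absolute constant.

Call the first $\lceil n/2\rceil$ examples of a source its *voting examples*. Call its other $u'=u-\lceil n/2\rceil$ points its *screening points*. In a comparison of $g$ and $h$, a labeled example on which they disagree votes for the one that is correct. Other examples abstain.

> **Algorithm 1: Screened elections**
>
> 1. Let $\mathcal J$ contain every set of at most $d$ sources. For $g,h\in\mathcal H$ and $0\le k\le u'$, add the set $J_k(g,h)$ of sources that have at least $k$ screening points where $g\ne h$.
> 2. For each pair $g,h$, hold the following elections.
>    - (a) For each $J\in\mathcal J$, the voting examples of the sources in $J$ vote.
>    - (b) The target examples vote.
>    - (c) For each $k\in[u]$, every source with at least $k$ disagreements among its $u$ points casts the vote of its first labeled disagreement, if it has one.
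> 3. Say that $g$ *defeats* $h$ if, in some election, $\sqrt{\text{votes for }g}-\sqrt{\text{votes for }h}>2\sqrt\Lambda$.
> 4. Return an undefeated $\hat h\in\mathcal H$, or any classifier if there is none.

The algorithm does not use $\beta$, $C_0$ or the exponents.

**Theorem 6 (Adaptive upper bound).** On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies $\Delta_0(\hat h)\lesssim\ell^3\mathcal R$.

*Proof.* By Sauer's lemma, $|\mathcal J|\le e^{O(d\ell)}$, and pairs $(g,h)$ have $e^{O(d\ell)}$ patterns on two copies of the data. Apply Lemma 5 to every election. In (a), condition on the screening points, which fixes $\mathcal J$. In (c), the independent variables are the sources' entire datasets. Apply the lemma also to the total number of screening disagreements in each set of $d$ sources. With probability at least $1-\delta$, the square root of every such count is within $\sqrt\Lambda$ of the square root of its mean. We work on this event.

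In every election, $h^*$ has at least as many expected votes as its opponent. So $h^*$ is undefeated, and hence $\hat h$ is undefeated too. Let $V_+$ and $V_-$ be the expected votes for $h^*$ and $\hat h$ in any of their elections, evaluated at the realized $\hat h$. Then $0\le\sqrt{V_+}-\sqrt{V_-}\le4\sqrt\Lambda$, so
$$(V_+-V_-)^2\le32\Lambda(V_++V_-). \tag{3}$$
Write $\Delta_j=\Delta_j(\hat h)$, $p_j=p_j(\hat h,h^*)$ and $\gamma_j=\Delta_j/p_j$. For (a), inequality (3) gives
$$n\Big(\sum_{j\in J}\Delta_j\Big)^2\le64\Lambda\sum_{j\in J}p_j\qquad(J\in\mathcal J). \tag{4}$$
For (b), together with Condition 2, it gives $\Delta_0\lesssim\ell(d/m)^{1/(2-\beta)}$.

Fix $t$. Let $\varepsilon$ be the $t$-th largest of $\Delta_1,\dots,\Delta_N$, and let $G$ be a set of $t$ sources with $\Delta_j\ge\varepsilon$. One of $\pi(1),\dots,\pi(t)$ has $\Delta_j\le\varepsilon$, so $\Delta_0\le C_0\varepsilon^{1/\rho_t}$. It suffices to prove $\varepsilon\lesssim\ell^3R_u(t)$, and we may assume $\varepsilon>0$.

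*Step 1: small groups and pooling.* By (4), Condition 2 and Jensen's inequality, the average of $\Delta_j$ over $J\in\mathcal J$ is $\lesssim(\Lambda/(n|J|))^{1/(2-\beta)}$. Taking $J=J_0(g,h)=[N]$ gives
$$\varepsilon\lesssim\ell R_{\rm pool}. \tag{5}$$
If $t\le d$, taking $J=G$ gives $\varepsilon\lesssim\ell R_u(t)$. If $d<t<4d$, the case $t=d$ and Lemma 4(c) give $\varepsilon\lesssim\ell R_u(d)\le4\ell R_u(t)$. From now on $t\ge4d$.

*Step 2: screening.* Let $C_2=48C_1$ and $q_0=C_2\ell/u$. We claim that
$$\text{if $q\ge q_0$ and at least $t/2$ members of $G$ have $p_j\ge q$, then } xn\varepsilon q^\alpha\lesssim\ell. \tag{6}$$
The hypothesis forces $q\le1$. Hence $u\ge2$, $u'\ge u/3$ and $du'q\ge16\Lambda$. Let $J\in\mathcal J$ consist of the sources with at least $u'q/4$ screening disagreements between $h^*$ and $\hat h$.

Fewer than $d$ sources with $p_j\ge q$ lie outside $J$. Otherwise $d$ of them would have total count below $du'q/4$ and mean at least $du'q$, contrary to the deviation bound. Likewise, fewer than $d$ sources with $p_j<q/16$ lie inside $J$.

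So $J$ contains at least $t/4\ge d$ members of $G$ with $p_j\ge q$. The sources with $p_j<q/16$ then contribute at most half of $\sum_Jp_j$. By (1), $\sum_Jp_j\lesssim q^{-\alpha}\sum_J\Delta_j$. Now (4) gives $nt\varepsilon/4\le n\sum_J\Delta_j\lesssim\Lambda q^{-\alpha}$, which is (6).

*Step 3: errors above $1/u$.* Apply (4) to subsets of $G$ of size $d$. It shows that fewer than $d$ members of $G$ have $p_j<n\varepsilon^2/(64C_1\ell)$. All members have $p_j\ge\varepsilon$. If $\varepsilon\ge q_0$, we may therefore use (6) with $q=\max\{\varepsilon,n\varepsilon^2/(64C_1\ell)\}$. This yields
$$xn\varepsilon^{1/\beta}\lesssim\ell\qquad\text{and}\qquad xn^{1/\beta}\varepsilon^\kappa\lesssim\ell^{1/\beta}.$$
Thus, whether or not $\varepsilon\ge q_0$,
$$\varepsilon\lesssim\ell\max\big\{1/u,\ \min\{R_{\rm noisy},R_{\rm rare}\}\big\}. \tag{7}$$

We now use Lemma 4(a,b). If $v\ge1$, the inner minimum is at least $1/u$, so (5) and (7) finish the proof. If $v<1$ and $Q\le1$, then $R_u(t)=R_{\rm pool}$, so (5) finishes it.

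*Step 4: errors below $1/u$.* Suppose that $v<1<Q$, and put $\mu=u\varepsilon$. By (7), $\mu\lesssim\ell$. It remains to prove
$$\mu\lesssim\ell^3\big(vQ^{\omega(k)/2}\big)^{1/k}\qquad(k\in[u]). \tag{8}$$
For $k>r$, the last factor is at least $v^{1/r}\ge e^{-1/2}(vQ^{\omega(r)/2})^{1/r}$. So we may fix $k\le\min\{r,u\}$.

If at least half of $G$ has $p_j\ge q_0$, then (6) gives $\mu\lesssim\ell v$, which implies (8). We may therefore assume that at least $t/2$ members of $G$ have $up_j<C_2\ell$.

Let $\lambda_j=\min\{1,up_j\}$ and $b_j=\min\{1,np_j\}$. Let $w_j(i)$ be the probability that source $j$ votes in election (c) with threshold $i\in[u]$. Then
$$(4i)^{-i}b_j\lambda_j^{i-1}\le w_j(i)\le b_j\lambda_j^{i-1}. \tag{9}$$
The upper bound is a union bound. For the lower bound, take $i$ consecutive blocks of $\lfloor u/i\rfloor\ge u/(2i)$ positions. The first block has at least $n/(2i)$ labeled positions. Require a labeled disagreement in the first block and a disagreement in each other block. Any $s$ positions contain a disagreement with probability at least $\min\{1,sp_j\}/2$, which gives (9).

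Given which points are disagreements, a vote favors $h^*$ with probability $(1+\gamma_j)/2$. Hence $V_++V_-=\sum_jw_j(i)$ and $V_+-V_-=\sum_j\gamma_jw_j(i)$. Define
$$\Phi(a)=\frac un\sum_{j:\,p_j>0}b_j\lambda_j^{a-1},\qquad B=\frac{du^\kappa}{n}=\frac NQ.$$
The function $\Phi$ is nonincreasing and log-convex. By (1), $\gamma_j\gtrsim(\lambda_j/u)^\alpha$. So (3) and (9) give
$$\Phi(i+\alpha)^2\le B'\Phi(i)\quad(1\le i\le k),\qquad\text{where } B'=C\ell(4k)^{2k}B$$
for a constant $C\ge1$.

A source with $up_j\le1$ contributes at most $1$ to $\Phi(0)$. Every other source contributes equally to $\Phi(0)$ and $\Phi(1+\alpha)$. Thus $\Phi(0)\le N+\sqrt{B'\Phi(0)}$, and so $\Phi(0)\le2N+B'\le3QB'$. Lemma 2(b), applied to $y=\ln(\Phi/(3B'))$, gives $\Phi(k)\le3B'Q^{\omega(k)}$. Substituting in (3),
$$\sum_j\gamma_jw_j(k)\lesssim\ell(4k)^k\,du^\alpha Q^{\omega(k)/2}.$$

Each member of $G$ with $up_j<C_2\ell$ has $b_j\ge np_j/(C_2\ell)$ and $\lambda_j\ge\mu/(C_2\ell)$. It contributes at least $(4C_2k\ell)^{-k}(n/u)\mu^k$ to the sum on the left. Consequently
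$$\mu^k\lesssim\ell\,(16C_2k^2\ell)^k\,vQ^{\omega(k)/2}.$$
Taking $k$-th roots and using $k^2\le r^2\lesssim\ell$ proves (8). ∎

### 3.1 Known marginals: no dependence on the number of sources

Theorem 6 still depends on $\ln N$. For finite classes and known marginals we can remove this dependence, along with the other logarithmic losses. Sample sizes may now differ between tasks. Define
$$\psi_n(\Delta)=\min\{\zeta,\zeta^{1/\beta}\},\qquad\text{where }\zeta=n\Delta^{2-\beta}.$$

**Theorem 7 (Free lunch).** Let $\mathcal H$ be finite, and let task $j$ supply $n_j$ labels for $0\le j\le N$. There is a learner that uses $\beta$, $C_0$ and the marginals of all tasks and, for every $\delta$, satisfies
$$\sum_{j=0}^N\Big(n_j\Delta_j(\hat h)^{1/\beta}+\psi_{n_j}\big(\Delta_j(\hat h)\big)\Big)\lesssim\ln(|\mathcal H|/\delta)$$
with probability at least $1-\delta$. In particular, if $n_0=m$, $n_1=\dots=n_N=n$, and $d$ is replaced by $\ln|\mathcal H|$, then
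$$\mathbb E\Delta_0(\hat h)\lesssim\min\Big\{(d/m)^{\frac1{2-\beta}},\ \min_{t\in[N]}R^*(t)^{1/\rho_t}\Big\}.$$

The learner adds up one score per task. The score weights the task's vote margin by $p^\alpha$, and adds a bonus when the margin is large.

**Lemma 8.** For every $n\ge1$ and $p\in[0,1]$ there is an odd function $F_{n,p}$ with the following property. Let $S$ be a sum of $n$ i.i.d. variables in $\{-1,0,1\}$ with mean $\Delta\ge0$ and second moment $p\le C_0\Delta^\beta$. Then
$$-\ln\mathbb Ee^{-F_{n,p}(S)}\gtrsim n\Delta^{1/\beta}+\psi_n(\Delta).$$

*Proof.* Assume $p>0$. For a small constant $c\le1/(96C_0)$, let $F_{n,p}=(F_1+F_2)/2$, where
$$F_1(s)=cp^\alpha s,\qquad F_2(s)=c\operatorname{sign}(s)\,\psi_n(|s|/n)\,\mathbf 1\{|s|\ge2\kappa\}.$$
For $0\le\eta\le1$ we have
$$\mathbb Ee^{-\eta S}\le\exp(-n\eta\Delta+n\eta^2p). \tag{10}$$
By (1), $cp^\alpha\le\Delta/(2p)$ for small $c$. Hence $\ln\mathbb Ee^{-F_1(S)}\le-cn\Delta p^\alpha/2$.

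Let $Y=\max\{-S,0\}$. For $0<a\le1$ we have $p\le C_0(\Delta+a)a^{\beta-1}$. Markov's inequality and (10), with $\eta=a^{1-\beta}/(2C_0)$, give
$$\Pr(Y\ge na)\le\exp\big(-na^{2-\beta}/(4C_0)\big)\le\exp\big(-\psi_n(a)/(4C_0)\big).$$
It follows that $\mathbb Ee^{2F_2(Y)}\le2$.

Next, $\mathbb E[Y^{4\kappa}\mathbf 1\{Y\ge2\kappa\}]\lesssim(np)^{2\kappa}$. If $np\le1$, this follows from $\Pr(Y=s)\le(np)^s/s!$. If $np\ge1$, use $Y\le|S-\mathbb ES|$ and Rosenthal's inequality [Ros70]: for independent centered $Z_i$ and $q\ge2$,
$$\mathbb E\Big|\sum Z_i\Big|^q\le C_q\Big[\Big(\sum\mathbb EZ_i^2\Big)^{q/2}+\sum\mathbb E|Z_i|^q\Big].$$
Since $\psi_n(s/n)\le s^\kappa n^{-\alpha}$, we obtain $(\mathbb EF_2(Y)^4)^{1/2}\lesssim c^2np^\kappa$.

Write $P(s)=\Pr(S=s)$. Reversing all signs shows that $P(s)\ge P(-s)$ for $s>0$. We have the identity
$$\mathbb Ee^{-F_2(S)}-1=\sum_{s>0}P(-s)\big(e^{F_2(s)}+e^{-F_2(s)}-2\big)-\sum_{s>0}\big(P(s)-P(-s)\big)\big(1-e^{-F_2(s)}\big).$$
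The first sum is at most $\mathbb E[F_2(Y)^2e^{F_2(Y)}]\le Cc^2np^\kappa$ by Cauchy–Schwarz, with $C$ independent of $c$. The second sum has nonnegative terms.

Call the task *strong* if $n\Delta\ge\max\{4\kappa,4\sqrt{np}\}$, and put $f=c\psi_n(\Delta/2)$. For a strong task, Chebyshev's inequality gives $\Pr(S\ge n\Delta/2)\ge3/4$. If $f\le1$, the second sum is then at least $f/4$. If $f>1$, use (10) with $\eta=\Delta/(4p)$ to get
$$\Pr(S<n\Delta/2)\le e^{-n\Delta^2/(16p)}\le e^{-6f}.$$
Cauchy–Schwarz now gives $\mathbb Ee^{-F_2(S)}\le e^{-f}+\sqrt2e^{-3f}\le e^{-f/4}$. In all cases,
$$\ln\mathbb Ee^{-F_2(S)}\le Cc^2np^\kappa-\tfrac f4\mathbf 1\{\text{strong}\}.$$

By (1), $np^\kappa\lesssim n\Delta p^\alpha$. For small enough $c$, one more application of Cauchy–Schwarz yields
$$-\ln\mathbb Ee^{-F_{n,p}(S)}\ge\tfrac c8n\Delta p^\alpha+\tfrac f8\mathbf 1\{\text{strong}\}.$$
Here $n\Delta p^\alpha\ge n\Delta^{1/\beta}$ and $f\gtrsim\psi_n(\Delta)$. If the task is not strong, then $n\Delta^2\lesssim p$, so $\psi_n(\Delta)\le n\Delta(n\Delta^2)^\alpha\lesssim n\Delta p^\alpha$. ∎

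*Proof of Theorem 7.* Let $S_j(g,h)$ be the number of mistakes of $h$ on task $j$ minus that of $g$. Set
$$T(g,h)=\sum_{j:\,n_j\ge1}F_{n_j,\,p_j(g,h)}\big(S_j(g,h)\big),$$
so that $T(g,h)=-T(h,g)$. As in $\rho$-estimation [BBS17], let $\hat h$ minimize $\max_gT(g,h)$.

Let $I(h)$ be the sum in the theorem, evaluated at $h$, and let $L=\ln(|\mathcal H|/\delta)$. Apply Lemma 8, Markov's inequality and a union bound. With probability at least $1-\delta$, every $h$ satisfies $T(h^*,h)\ge c'I(h)-L$, for a constant $c'>0$. Then $\max_gT(g,h^*)\le L$, so $T(h^*,\hat h)\le L$ and $I(\hat h)\le2L/c'$.

With equal sample sizes, the $t$-th largest source excess risk $\varepsilon$ satisfies $tn\varepsilon^{1/\beta}\lesssim L$ and $t\psi_n(\varepsilon)\lesssim L$. Hence
$$\varepsilon\lesssim\frac Ld\min\big\{1,\ R_{\rm rare},\ \max\{R_{\rm rank},R_{\rm noisy}\}\big\}\le\frac LdR^*(t).$$
Also $m\Delta_0(\hat h)^{2-\beta}\lesssim L$. Apply Condition 3 as before and integrate over $\delta$. ∎

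## 4 Lower Bounds via Anonymous Crowds

We now show that the rate of Algorithm 1 cannot be improved, even by a learner that knows every parameter of the problem.

**Theorem 9 (Adaptive lower bound).** Fix $\mathcal H$, $N$, $m$, $1\le n\le u\le\infty$ and $\rho_1,\dots,\rho_N$. For every learner, possibly improper and possibly knowing the target marginal, some instance has
$$\mathbb E\Delta_0(\hat h)\gtrsim\mathcal R/\ln^2(eN).$$

The basic plan, as in [HK22, HX26], is to place the relevant sources at random positions in a crowd of noisy ones. Two obstacles arise. The crowd must resemble the relevant sources on unlabeled points. And by (1) the crowd itself favors $h^*$, so a large crowd gives the answer away.

With many unlabeled points, we use a single crowd that has the same marginal as the relevant sources. With few, we use layers. Layer $k$ supplies cover for datasets with $k$ informative points. It may be large enough to reveal $h^*$ if it were seen alone, but its own signal is hidden by the other layers. The function $\omega$ describes the largest arrangement of this kind.

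**Types.** Let $d'=\max\{d-1,1\}\ge d/2$. Choose points $z_0,\dots,z_{d'}$ and classifiers $h_\sigma\in\mathcal H$, for $\sigma\in\{\pm1\}^{d'}$, that agree at $z_0$ and have $h_\sigma(z_i)=\sigma_i$. For $d\ge2$ these exist by shattering. For $d=1$, use two distinct classifiers that are not complementary.

A *type* is a pair $(p,\gamma)$ with $0<p\le1/2$ and $p^\alpha\le\gamma\le1$. Given $\sigma$, it defines a task. With probability $1-p$, the example is $z_0$ with its common label. Otherwise it is a uniformly chosen $z_i$ with $i\ge1$, labeled $\sigma_i$ with probability $(1+\gamma)/2$. The marginal does not depend on $\sigma$.

The *strength* of a type is $\Delta=p\gamma$, so $p\le\Delta^\beta$. The *noisiest* type of strength $\Delta$ is $(\Delta^\beta,\Delta^{1-\beta})$.

Suppose that $h$ differs from $h_\sigma$ on a fraction $f$ of $z_1,\dots,z_{d'}$, and let $b\in\{0,1\}$ indicate a difference at $z_0$. Its excess risk is $b(1-p)+f\Delta$, and its disagreement is $b(1-p)+fp$. So Conditions 1 and 2 hold with constant $2$.

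If the target has strength $\varepsilon$, a source of strength $\Delta\ge\varepsilon^\rho$ satisfies Condition 3 with exponent $\rho$. For $b=0$ this is the inequality $f\varepsilon\le(f\Delta)^{1/\rho}$. For $b=1$, the source's excess risk is at least $1/2$.

**Populations.** A *population* $\Gamma$ is a finitely supported measure on types. Let $\nu_\sigma$ be the $\Gamma$-weighted sum of the laws of one source's data. When $u=\infty$, those data include $p$. Define
$$\operatorname{cost}(\Gamma)=\max_{\sigma,\sigma'}\sum_o\Big(\sqrt{\nu_\sigma(o)}-\sqrt{\nu_{\sigma'}(o)}\Big)^2,$$
where $\sigma$ and $\sigma'$ differ in one coordinate.

Cost scales linearly with $\Gamma$, and it is subadditive by the triangle inequality in $\mathbb R^2$. Each sum is at most $\sum(\nu_\sigma-\nu_{\sigma'})^2/\nu_\sigma$. One labeled example has squared Hellinger distance at most $2p\gamma^2/d'$, and this distance is subadditive over independent observations. Hence
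$$\text{mass $w$ on the type $(p,\gamma)$ has cost at most }4wnp\gamma^2/d. \tag{11}$$

**Lemma 10.** There is a constant $c_0>0$ with the following property. Let $\Gamma$ have mass at most $N$ and cost at most $1/100$. Pad it to mass $N$ with the noisiest type of strength $c_0R_{\min}$, and draw $N$ types independently from the normalized result. Let $E$ be an event concerning these types that has probability at least $0.99$. Let the target have the noisiest type of strength $\varepsilon\le c_0\min\{1,(d/m)^{1/(2-\beta)}\}$.

Then every learner has $\mathbb E\Delta_0(\hat h)\ge\varepsilon/3$ for some $\sigma$ and some list of types in $E$.

*Proof.* By (11), for small $c_0$ the padding and the target sample each contribute at most $1/100$. So the laws of all the data under neighboring $\sigma,\sigma'$ have squared Hellinger distance at most $0.03$. Their total variation distance is at most $\sqrt{0.03}$, and it is below $0.2$ after conditioning on $E$.

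Now apply Assouad's argument [Tsy09]. For uniform $\sigma$, each prediction $\hat h(z_i)$ is wrong with probability at least $0.4$. ∎

The next lemma shows that a crowd of mass $W$ reduces the cost of $t$ weakly informative sources by a factor of order $W/t$.

**Lemma 11 (One crowd).** Put mass $W$ on $(p,\gamma_0)$ and mass $t$ on $(p,\gamma)$, where $\gamma_0\le\min\{\gamma,1/2\}$ and $np\gamma^2\le1$. For every $u\le\infty$, the cost is
$$\lesssim\frac1d\Big(Wnp\gamma_0^2+\frac{t^2}{W}np\gamma^2\Big).$$

*Proof.* The two types have the same marginal, so the unlabeled data factor out. Let $\bar P$ be the law of one crowd example under $\sigma$. For $g\in\{\gamma_0,\gamma\}$, let $P$ and $P'$ be the laws of one example of type $(p,g)$ under $\sigma$ and $\sigma'$. Set $\chi(g)=\sum(P^n-P'^n)^2/\bar P^n$. Since $\nu_\sigma\ge W\bar P^n$, the cost is at most $2W\chi(\gamma_0)+2t^2\chi(\gamma)/W$.

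We have $\chi(g)=a_1^n-2a_2^n+a_3^n$, where $a_1,a_2,a_3$ are the sums of $P^2/\bar P$, $PP'/\bar P$ and $P'^2/\bar P$. At a point where the two label biases are $g_1,g_2\in\{\pm g\}$,
$$\sum_{y=\pm1}\frac{(1+g_1y)(1+g_2y)}{2(1+\gamma_0y)}=1+\frac{(g_1-\gamma_0)(g_2-\gamma_0)}{1-\gamma_0^2}.$$
This is within $6g^2$ of $1$, so $0\le a_i\le1+6pg^2$. Since $P$ and $P'$ differ at only one point, $|a_i-a_2|\le12pg^2/d'$. The mean value theorem gives $\chi(g)\le24e^6npg^2/d'$. ∎

Let $c_1=\min\{1/2,2^{-1/\alpha}\}$, and recall that $B=du^\kappa/n=N/Q$.

**Lemma 12 (Layered crowd).** Let $u<\infty$ and $Q>1$. There is a population $\Gamma^\circ$ of mass at most $rN$, all of whose types have strength $\gtrsim R_{\min}$, with the following property. For any $\tau>0$, adding mass $w$ on any type $(p,\gamma)$ to $\tau\Gamma^\circ$ gives a population of cost $\lesssim(\tau r+\theta)^2/\tau$, where
$$\theta=\max_{k\in[u]}\frac{w(up)^k\gamma}{Bu^{-\alpha}Q^{\omega(k)/2}}.$$

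*Proof.* For $1\le i<r$, choose a supporting line $\omega(a)\ge\omega(i)-s_i(a-i)$ with $0\le s_i\le1/\kappa$. Set
$$\lambda_i=Q^{-s_i},\qquad W_i=BQ^{\omega(i)+is_i}.$$
Set $\lambda_r=1$ and $W_r=B$. Then, for all $i\in[r]$, $a\ge0$ and integers $k\ge1$,
$$W_i\lambda_i^a\le BQ^{\omega(a)},\qquad\max_iW_i\lambda_i^k\ge BQ^{\omega(k)}/e. \tag{12}$$
For the second inequality, take $i=\min\{k,r\}$.

Let $\Gamma^\circ$ put mass $W_i$ on $(q_i,q_i^\alpha)$, where $q_i=c_1\lambda_i/u$. Taking $a=0$ in (12) shows that $W_i\le N$. Since $\lambda_i\ge Q^{-1/\kappa}$, each strength $q_i^{1/\beta}$ is $\gtrsim(nM)^{-1/(2-\beta)}$.

Partition the possible datasets by the set $I\subseteq[u]$ of positions that do not hold $z_0$. Let $k=|I|$, and let $s$ be the number of labeled positions in $I$. Sets with $s=0$ contribute nothing to the cost.

Under a type $(q,g)$, the set $I$ has probability $q^k(1-q)^{u-k}$. Given $I$, the data have a density $D_{g,\sigma}$ with respect to the uniform law. This density is a product of $s$ factors $1+gy\sigma_j$, one for each labeled example $(z_j,y)$. In $L^2$ of the uniform law,
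$$\|D_{g,\sigma}-D_{g,\sigma'}\|^2=2\big[(1+g^2)^s-(1+g^2(1-2/d'))^s\big]\le\frac{4s2^kg^2}{d}.$$

Use the triangle inequality, the first part of (12) at $a=k+\alpha$, and the identity $\omega(k+\alpha)=\omega(k)/2$. On $I$, the density of $\nu_\sigma-\nu_{\sigma'}$ has norm at most
$$\sqrt{4s2^k/d}\;u^{-k}(\tau r+\theta)Bu^{-\alpha}Q^{\omega(k)/2}.$$
Each layer has $q_i^\alpha\le1/2$ and $(1-q_i)^u\ge1/2$. By the second part of (12), the density of $\nu_\sigma$ on $I$ is at least
$$\frac{\tau}{2e}\Big(\frac{c_1}{2u}\Big)^kBQ^{\omega(k)}.$$
Since $Bu^{-2\alpha}/d=u/n$, the contribution of $I$ to the cost is
$$\lesssim\frac{(\tau r+\theta)^2}{\tau}\cdot\frac un\cdot s\Big(\frac4{c_1u}\Big)^k.$$
The sum of $s$ over sets of size $k$ is $n\binom{u-1}{k-1}\le nu^{k-1}/(k-1)!$. The lemma follows because $\sum_k(4/c_1)^k/(k-1)!$ is a constant. ∎

*Proof of Theorem 9.* For each real $t\in[1,N]$, we first construct a population $\Gamma_t$ such that:

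- its mass is at most $(r+1)N$ and its cost is $\lesssim r^2$;
- it has mass at least $t$ on a type of strength $\gtrsim R_u(t)$;
- all its types have strength $\gtrsim R_u(N)$.

*Case 1: $x\le1$.* Put mass $t$ on the noisiest type of strength $c_0R_u(t)$. By (11), the cost is $\lesssim1$.

*Case 2: $x>1$, and (2) does not apply.* Let
$$M_*=\min\{M,\ x^2,\ (nx)^{2-\beta}/n\},$$
which is at least $x$. Use Lemma 11 with
$$W=dM_*,\qquad p=c_1(nM_*)^{-1/\kappa},\qquad\gamma_0=p^\alpha,\qquad\gamma=\gamma_0M_*/x.$$
The bound $nM_*\le(nx)^{2-\beta}$ gives $\gamma\le1/2$. The bound $M_*\le x^2$ gives $np\gamma^2=c_1^\kappa M_*/x^2\le1$. Both terms in the cost are $\lesssim1$.

The second type has strength $p\gamma=c_1^{1/\beta}(M_*/x)(nM_*)^{-1/(2-\beta)}$. This increases with $M_*$. Apart from the constant, the three candidates for $M_*$ give $R_{\rm pool}$, $R_{\rm noisy}$ and $R_{\rm rare}$. So the strength is $c_1^{1/\beta}R_\infty(t)$. The crowd has strength $p^{1/\beta}\gtrsim R_{\min}$.

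*Case 3: $v<1<Q$.* Use Lemma 12 with $\tau=1$ and mass $t$ on $(R_u(t)/2,1)$. Since $Bu^{-\alpha}/t=v$, formula (2) gives $\theta\le1$. The cost is $\lesssim r^2$.

In each case the third property follows from Lemma 4(c).

Now let $\Gamma=\tau\sum_s\Gamma_s$, where $s$ ranges over the powers of two in $[1,N]$ and $\tau=c/\ln^2(eN)$. For small $c$, this population satisfies the hypotheses of Lemma 10.

Let $E$ be the event that, for every such $s$ with $\tau s\ge100$, at least $\tau s/2$ sources have the distinguished type of $\Gamma_s$. By Chernoff's bound, $E$ fails with probability at most $\sum_{i\ge0}e^{-100\cdot2^i/8}<0.01$.

On $E$, the $t$-th largest source strength is $\gtrsim\tau R_u(t)$ for every $t\in[N]$. To see this, let $s$ be the least power of two with $s\ge100t/\tau$. If $s\le N$, then at least $t$ sources have strength $\gtrsim R_u(s)\ge\tau R_u(t)/200$. If $s>N$, then all sources have strength $\gtrsim R_u(N)\ge\tau R_u(t)/200$. Both comparisons use Lemma 4(c).

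Give the target strength $\varepsilon=c'\tau\mathcal R$ for a small constant $c'$. Then $\varepsilon^{\rho_t}\le c'\tau R_u(t)$ whenever $\rho_t<\infty$. So every list of types in $E$ defines a valid instance, and Lemma 10 completes the proof. ∎

### 4.1 The free lunch is tight

**Corollary 13.** Let $\mathcal H$ consist of all labelings of $d\ge2$ points. Let $\rho_1=\dots=\rho_t=\rho$, and let the other exponents be infinite. Suppose that all marginals are known and $N\ge C\max\{t,t^2/d\}$, for a large constant $C$. Up to constant factors, the minimax expected excess risk is
$$\min\big\{(d/m)^{1/(2-\beta)},\ R^*(t)^{1/\rho}\big\}.$$

*Proof.* Theorem 7 gives the upper bound. For the lower bound, repeat the last proof with the single population $\tau\Gamma_s$, where $s=100t/\tau$. Only Cases 1 and 2 occur, so $\tau$ can be a constant. The assumption on $N$ gives $s\le N$ and $M\ge(s/d)^2$. Hence $R_{\rm pool}\ge R_{\rm noisy}$ at $s$, and $R_\infty(s)=R^*(s)\gtrsim R^*(t)$. ∎

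Thus known marginals cannot replace a ranking. The gap appears with only $O(t^2/d)$ sources, however large $n$ is.

### 4.2 A threshold for small sources

**Corollary 14.** Fix $\mathcal H$, $m$, $1\le n\le u<\infty$ and $\eta>0$, and let $N\to\infty$.

(a) If at least $N^{\omega(u)/2+\eta}$ sources have exponent $1$, then Algorithm 1 with $\delta=1/N$ has $\mathbb E\Delta_0(\hat h)\to0$.

(b) If $1\le t\le N^{\omega(u)/2-\eta}$ and $N$ is large, then every learner has $\mathbb E\Delta_0(\hat h)\gtrsim\min\{1,(d/m)^{1/(2-\beta)}\}$ on some instance in which at least $t$ sources are identical to the target.

*Proof.* In (a), we have $v<1<Q$ for large $N$. The term $k=u$ in (2) is $O(N^{-\eta/u})$, so Theorem 6 applies.

For (b), let the target have the largest strength allowed by Lemma 10. Apply Lemma 12 with $\tau=c/r^2$ and mass $100t$ on the target's type. Since $\omega$ decreases, $\theta=O(tN^{-\omega(u)/2})=O(N^{-\eta})$. The cost is therefore $\lesssim c+o(1)$, and the mass is at most $N$. With probability at least $0.99$, at least $t$ sources receive the target's type. Apply Lemma 10, giving the other sources infinite exponents. ∎

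## 5 Discussion and Future Work

The worst-case rate does not benefit from unlabeled data for a single task, nor for many tasks that come with a ranking. Without the ranking, such data can turn constant excess risk into a polynomial rate, under the same noise assumption. About $1/\varepsilon$ points per source suffice, up to logarithms, to reach any error $\varepsilon$ that is attainable in the worst case with known marginals and fully relevant sources.

Theorems 6 and 9 match only up to logarithmic factors, including powers of $\ln N$. They are uninformative when $N$ is exponential in the other parameters, a regime that Theorem 7 and Corollaries 13 and 14 cover only in part. A constant-factor characterization for all $u$ and all VC classes remains open. So does the optimal rate when the sources have unequal sample sizes.

Both learners compare all pairs of classifiers, and we make no claim about their running time. We have also assumed that the labeled points are drawn at random. It would be interesting to know the optimal rate when the learner may choose which of each source's points to label.

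## References

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae, 2017.

[BLP08] S. Ben-David, T. Lu, D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. COLT, 2008.

[CM26] A. Chakraborty, S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

[CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT, 2019.

[DJ04] D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. Annals of Statistics, 2004.

[EFM+19] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. SODA, 2019.

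[GBB+19] C. Göpfert, S. Ben-David, O. Bousquet, S. Gelly, I. Tolstikhin, R. Urner. When can unlabeled data improve the learning rate? COLT, 2019.

[HK19] S. Hanneke, S. Kpotufe. On the value of target data in transfer learning. NeurIPS, 2019.

[HK22] S. Hanneke, S. Kpotufe. A no-free-lunch theorem for multitask learning. Annals of Statistics, 2022.

[HX26] S. Hanneke, M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. ICML, 2026. arXiv:2601.20774.

[MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. Annals of Statistics, 2006.

[PL17] A. Pentina, C. H. Lampert. Multi-task learning with labeled and unlabeled tasks. ICML, 2017.

[Ros70] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. Israel Journal of Mathematics, 1970.

[Tsy09] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

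[Vap98] V. N. Vapnik. Statistical Learning Theory. Wiley, 1998.
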